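# The sharp cost of viscosity in the intermixed iteration for convex minimization and split feasibility problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two solvable smooth convex minimization problems in a Hilbert space, with solution sets $U_1,U_2$, are coupled by Lipschitz mappings $f,g$ whose constants satisfy $a=\sqrt{a_fa_g}<1$. We determine how much the gradient-projection algorithm must be perturbed, in total, to end within distance $\rho$ of the pair $x^*=P_{U_1}f(y^*)$, $y^*=P_{U_2}g(x^*)$. Auxiliary evaluations are not charged. Let $R$ bound the distance, in a weighted product norm, from the fixed point of the coupling to $U_1\times U_2$, and let the space be separable and infinite-dimensional. For $a>0$ and small $\rho/R$, the least worst-case total perturbation has order $R^p\rho^{1-p}$, where $p=\pi/\arccos a$. For constant couplings, $\rho<R$, and methods that converge weakly to a solution, it is exactly $(R^2-\rho^2)/(2\rho)$. The lower bounds cover adaptive and randomized first-order methods. We also prove that the intermixed iteration with fixed step sizes and weights $(n+1)^{-1/2}$ has $O((R/\rho)^p)$ fluctuations of size $\rho$. For $a>0$, no strongly convergent first-order method improves this order. The results carry over to the split feasibility problem.

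**MSC:** 47H09; 47J25; 90C25; 90C60

**Keywords:** Constrained convex minimization problem; Intermixed iteration; Viscosity approximation; Summable perturbations; Split feasibility problem

## 1 Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$. For $i=1,2$, consider the problem

$$\text{minimize }\{\tilde f_i(x):x\in C\},\tag{1}$$

where $\tilde f_i:H\to\mathbb R$ is convex, $\nabla\tilde f_i$ is $L_i$-Lipschitz with $L_i>0$, and the solution set $U_i$ is nonempty. The gradient-projection algorithm (GPA) iterates the mapping

$$G_i=P_C(I-\lambda_i\nabla\tilde f_i)=s_iI+(1-s_i)T_i,\qquad 0<\lambda_i<\frac2{L_i},\quad s_i=\frac{2-\lambda_iL_i}{4},\tag{2}$$

where the second equality defines $T_i$.

The GPA converges weakly, even under summable perturbations [1]. Such perturbations can be used to steer an algorithm toward a preferred solution [2]. Norm convergence may fail, as Xu [3] deduced from Hundal's example [4]. Recent examples show the same failure for Cesàro means of firmly nonexpansive iterates [5] and for FISTA [6].

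In 1967, Halpern [7] obtained norm convergence by pulling each iterate toward a fixed anchor. In 2000, Moudafi [8] replaced the anchor by a contraction; see also [9]. In 2015, Yao et al. [10] let each of two sequences supply the anchor of the other. In 2019, Saechou and Kangtunyakarn [11] adapted this idea to (1). With the step sizes held fixed, their scheme reads as follows.

**Algorithm 1** Given $x_1,y_1\in H$ and $f,g:H\to H$, set

$$\begin{cases}x_{n+1}=(1-\mu_n)x_n+\mu_nP_C\big(\alpha_nf(y_n)+(1-\alpha_n)T_1x_n\big),\\ y_{n+1}=(1-\mu_n)y_n+\mu_nP_C\big(\alpha_ng(x_n)+(1-\alpha_n)T_2y_n\big).\end{cases}\tag{3}$$

Their main theorem concerns contractions $f,g$, step sizes tending to $2/L_i$, and control conditions that include $\sum\alpha_n=\infty$. It asserts strong convergence to the pair

$$x^*=P_{U_1}f(y^*),\qquad y^*=P_{U_2}g(x^*).\tag{4}$$

The viscosity terms in (3) generally have infinite total size. We ask how much viscosity is actually needed to reach (4) within a given tolerance.

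To state the answer, let $f,g$ have Lipschitz constants $a_f,a_g$. We assume throughout that either $0<a_fa_g<1$, in which case we put $\kappa=\sqrt{a_f/a_g}$, or $a_f=a_g=0$, in which case we put $\kappa=1$. Give $\mathcal H=H\times H$ the Hilbert norm $\|(x,y)\|^2=\|x\|^2+\kappa^2\|y\|^2$, and set

$$a=\sqrt{a_fa_g},\qquad p=\frac{\pi}{\arccos a}\in[2,\infty).$$

Then $h(x,y)=(f(y),g(x))$ is an $a$-contraction of $\mathcal H$. Denote its fixed point by $z^\circ$, and write

$$U=U_1\times U_2,\qquad G=G_1\times G_2,\qquad z_n=(x_n,y_n),\qquad z^*=(x^*,y^*).$$

Thus $z^*$ is the unique fixed point of $P_U\circ h$. The next scheme uses (3) only to reset the GPA from time to time.

**Algorithm 2** Given $\rho>0$, run Algorithm 1 and put $w_1=z_1$, $k_1=1$. For $n\ge1$:

- If $\|z_{n+1}-z_{k_n}\|>\rho$, *reset*: $w_{n+1}=z_{n+1}$ and $k_{n+1}=n+1$.
- Otherwise put $k_{n+1}=k_n$. Take $w_{n+1}=Gw_n$ if $\|Gw_n-z_{k_n}\|\le2\rho$, and $w_{n+1}=w_n$ if not.

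Let $\mathcal E(R,\rho)$ be the least worst-case total perturbation with which a first-order method can converge weakly to a point of $U$ and end within $\rho$ of $z^*$, given that $\operatorname{dist}(z^\circ,U)\le R$. Section 2 contains the precise definition. Our aim is to prove that, for separable infinite-dimensional $H$,

$$\mathcal E(R,\rho)\asymp\rho\Big(\frac R\rho\Big)^{\pi/\arccos a}\quad(0<a<1,\ \rho/R\text{ small}),\qquad \mathcal E(R,\rho)=\frac{R^2-\rho^2}{2\rho}\quad(a_f=a_g=0,\ \rho<R).$$

The implied constants depend only on $a$, and Algorithm 2 attains the first order.

The upper bound for $a>0$ rests on a variation inequality for Algorithm 1 itself. The closest earlier results concern a constant anchor. Halpern's argument [7] gives the implicit path finite quadratic variation, and Kohlenbach [12] extracted quantitative bounds from it. Kohlenbach and Pinto [13] transferred rates of metastability to viscosity methods. To our knowledge, neither the exponent $p$ nor the value of $\mathcal E$ appears in the literature. We do not claim the mere convergence of (3) as new, since (3) is a viscosity iteration in $\mathcal H$.

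Several of our tools have known sources. Lemma 3 uses a multiplier in the spirit of Zames and Falb [14]. The algorithm for constant couplings builds on Haugazeau's method [15, 16]. The lower bounds use the resisting-oracle idea of Nemirovski and Yudin [17], and the rotations through orthonormal vectors in Theorem 4(ii) come from Hundal [4].

## 2 Preliminaries

We write $\mathcal C=C\times C$, $T=T_1\times T_2$ and $F=I-h$. Then $Fz^\circ=0$, the mapping $F$ is $(1+a)$-Lipschitz, and

$$\langle Fz-Fz',z-z'\rangle\ge(1-a)\|z-z'\|^2.$$

A vector $d$ is a *recession direction* of a set $D$ if $D+td\subset D$ for all $t\ge0$.

**Lemma 1** ([1, 3, 16]) *The following statements hold.*

(a) *If $D$ is nonempty, closed and convex and $u\in D$, then $\langle z-P_Dz,u-P_Dz\rangle\le0$ and $\|z-P_Dz\|^2+\|P_Dz-u\|^2\le\|z-u\|^2$.*

(b) *$G$ and $T$ are nonexpansive, and both have fixed point set $U$.*

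(c) *If $\|u_n-Gu_n\|\to0$, every weak sequential cluster point of $\{u_n\}$ lies in $U$.*

(d) *If $\sum\|u_{n+1}-Gu_n\|<\infty$, then $\{u_n\}$ converges weakly to a point of $U$.*

**Lemma 2** *Let $0<\gamma\le1$. For $|\zeta|\le1$ we have $(1-\zeta)^\gamma=1-\sum_{k\ge1}b_k\zeta^k$, where $b_k\ge0$, $b_1=\gamma$ and $\sum b_k=1$. The numbers $t_m=1-\sum_{k\le m}b_k$ satisfy*

$$\sum_{m=0}^{N-1}t_m=\prod_{l=1}^{N-1}\Big(1+\frac{1-\gamma}{l}\Big)\le3N^{1-\gamma}.\tag{5}$$

*For $0<|\omega|\le\pi$, the number $(1-e^{i\omega})^\gamma$ has modulus $|2\sin(\omega/2)|^\gamma$ and an argument of absolute value $\gamma(\pi-|\omega|)/2$.*

*Proof* The first assertion is the binomial series. The sum in (5) is the coefficient of $\zeta^{N-1}$ in $(1-\zeta)^{\gamma-2}$, and the product is at most $\exp((1-\gamma)(1+\log N))$. The last assertion follows from $1-e^{i\omega}=2\sin(\omega/2)e^{i(\omega-\pi)/2}$ and conjugation. □

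**Definition 1** Fix $a_f,a_g,L_1,L_2$. Let $\mathcal P(R)$ be the class of problems $(C,\tilde f_1,\tilde f_2,f,g)$ with these constants and with $\operatorname{dist}(z^\circ,U)\le R$.

A *method* knows all constants and the mappings $f,g$. It first reports a point $w_0\in\mathcal H$. At step $n\ge1$ it chooses any $x\in H$ and asks either for $P_Cx$ or, for one $i$, for $(\tilde f_i(x),\nabla\tilde f_i(x))$. It then reports $w_n\in\mathcal H$. Each choice is a measurable function of a random seed and of the answers received so far.

An algorithm that makes several evaluations per iteration fits this definition by repeating its report in between.

**Definition 2** Let $\mathcal K_n^i$ be the convex cone generated by $0$ and the vectors $-\nabla\tilde f_i(x)$ and $P_Cx-x$ obtained in the first $n$ steps. Put

$$\varepsilon_n=\operatorname{dist}\big(w_n-w_{n-1},\,\mathcal K^1_n\times\mathcal K^2_n\big),\qquad E_n=\sum_{k\le n}\varepsilon_k,\qquad E=\sum_{k\ge1}\varepsilon_k.$$

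We call $E$ the *total perturbation*.

Thus $E=0$ for gradient-projection methods with arbitrary nonnegative step sizes, relaxation parameters and inertial coefficients. For a perturbed step $w_n=Gw_{n-1}+r_n$, we have $\varepsilon_n\le\|r_n\|$. Only the reported sequence is charged.

**Definition 3** A method is *$\rho$-accurate* if, on every problem in $\mathcal P(R)$, almost surely $\{w_n\}$ converges weakly to a point of $U$ and $\limsup\|w_n-z^*\|\le\rho$. We define $\mathcal E(R,\rho)$ as the infimum, over these methods, of the supremum over $\mathcal P(R)$ of the expectation of $E$.

**Definition 4** A sequence $\{u_n\}$ has *$N$ fluctuations of size $\rho$* if there are indices $i_1<j_1\le i_2<j_2\le\dots\le i_N<j_N$ with $\|u_{j_k}-u_{i_k}\|\ge\rho$ for every $k$.

## 3 Main results

The exponent $p$ comes from the following inequality.

**Lemma 3** *Let $v_0,\dots,v_N\in\mathcal H$ satisfy $\|v_j-z^\circ\|\le M$ and*

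$$\langle Fv_j,v_k-v_j\rangle\ge0,\qquad 0\le j<k\le N.\tag{6}$$

*Then*

$$\sum_{j=1}^N\|v_j-v_{j-1}\|^2\le\frac{76}{1-a}\,M^2N^{1-2/p}.$$

*Proof* Put $\gamma=2/p$, so that $a=\cos(\gamma\pi/2)$, and take $b_k,t_m$ from Lemma 2. Define $\xi_j=v_j-v_N$ and $\xi'_j=h(v_j)-h(v_N)$ for $0\le j\le N$, and $\xi_j=\xi'_j=0$ for all other integers $j$. Then

$$\|\xi'_j-\xi'_k\|\le a\|\xi_j-\xi_k\|,\qquad j,k\in\mathbb Z.\tag{7}$$

Let $(\Delta\xi)_j=\sum_{k\ge1}b_k(\xi_j-\xi_{j+k})$, which vanishes for $j\ge N$. By (6),

$$\langle\xi_j-\xi_j'+Fv_N,(\Delta\xi)_j\rangle\le0,\qquad j\ge0.$$

Moreover, $\sum_{j\ge0}(\Delta\xi)_j=\sum_{m=0}^{N-1}t_m\xi_m$, while $\|\xi_m\|\le2M$ and $\|Fv_N\|\le2M$. Summing over $j\ge0$ and using (5), we obtain

$$\sum_{j\in\mathbb Z}\langle\xi_j-\xi'_j,(\Delta\xi)_j\rangle\le12M^2N^{1-\gamma}.\tag{8}$$

Next, we bound the left side of (8) from below. In the complexification of $\mathcal H$, put $\hat\xi(\omega)=\sum_j\xi_je^{-ij\omega}$. Write $s=|2\sin(\omega/2)|$, and let $\int$ denote the mean over $[-\pi,\pi]$. The transform of $\Delta\xi$ is $(1-e^{i\omega})^\gamma\hat\xi$. Parseval's identity and Lemma 2 give

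$$\sum_j\langle\xi_j,(\Delta\xi)_j\rangle=\int s^\gamma\cos\frac{\gamma(\pi-|\omega|)}2\,\|\hat\xi\|^2,\tag{9}$$

$$\sum_j\langle\xi'_j,(\Delta\xi)_j\rangle\le\Big(\int s^\gamma\|\hat\xi'\|^2\Big)^{1/2}\Big(\int s^\gamma\|\hat\xi\|^2\Big)^{1/2}.\tag{10}$$

By Lemma 2 with exponent $\gamma/2$, the function $s^\gamma=2^{\gamma/2}(1-\cos\omega)^{\gamma/2}$ is a series with nonnegative coefficients in the functions $1-\cos^k\omega$. Each of these is a convex combination of functions $1-\cos m\omega$. Since

$$\int2(1-\cos m\omega)\|\hat\xi\|^2=\sum_j\|\xi_{j+m}-\xi_j\|^2,$$

inequality (7) yields $\int s^\gamma\|\hat\xi'\|^2\le a^2\int s^\gamma\|\hat\xi\|^2$. Hence (8)–(10) imply

$$\int s^\gamma\Big[\cos\frac{\gamma(\pi-|\omega|)}2-a\Big]\|\hat\xi\|^2\le12M^2N^{1-\gamma}.$$

The bracket is a concave function of $|\omega|\in[0,\pi]$, equal to $0$ at $0$ and to $1-a$ at $\pi$. It is therefore at least $(1-a)|\omega|/\pi\ge(1-a)s/\pi$. Also $s^{1+\gamma}\ge s^2/2$. Since $\int s^2\|\hat\xi\|^2=\sum_j\|\xi_{j+1}-\xi_j\|^2$ and $24\pi<76$, the lemma follows. □

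**Theorem 1** *Let $\{z_n\}$ be generated by Algorithm 1. Assume that:*

(i) *$\alpha_n=(n+1)^{-1/2}$ and $0<\mu\le\mu_n\le1$;*

(ii) *$\operatorname{dist}(z^\circ,U)\le R$ and $\|z_1-z^\circ\|\le R$.*

*Then there is a constant $K$, depending only on $a$ and $\mu$, such that*

$$\sum_{j=1}^N\|z_{n_j}-z_{n_{j-1}}\|\le KRN^{1-1/p}\tag{11}$$

*for all $N\ge1$ and $n_0<\dots<n_N$. For every $\rho>0$, the sequence has at most $(2KR/\rho)^p$ fluctuations of size $\rho$. It converges strongly to $z^*$.*

*Proof* For $0<t<1$, the mapping $S_t=P_{\mathcal C}(th+(1-t)T)$ is a $(1-(1-a)t)$-contraction. Let $v(t)$ be its fixed point.

First, we show that this path satisfies (6). Put $\tau_t=t/(1-t)$. By Lemma 1(a),

$$\langle\tau_tFv(t)+(I-T)v(t),\,v-v(t)\rangle\ge0,\qquad v\in\mathcal C.\tag{12}$$

Let $s<t$, and add the instances of (12) that compare $v(t)$ with $v(s)$. Monotonicity of $I-T$, followed by that of $F$, gives

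$$\tau_t\langle Fv(t),v(s)-v(t)\rangle\ge\tau_s\langle Fv(s),v(s)-v(t)\rangle\ge\tau_s\langle Fv(t),v(s)-v(t)\rangle.$$

Since $\tau_t>\tau_s$, we conclude that

$$\langle Fv(t),v(s)-v(t)\rangle\ge0,\qquad s<t.\tag{13}$$

The mapping $I-T$ is monotone and vanishes on $U$, so (12) also gives

$$\langle Fv(t),u-v(t)\rangle\ge0,\qquad u\in U.\tag{14}$$

Take $u=P_Uz^\circ$. Then $(1-a)\|v(t)-u\|^2\le\langle Fu,u-v(t)\rangle\le(1+a)R\|v(t)-u\|$. With $M=2R/(1-a)$, it follows that $\|v(t)-u\|\le M$ and $\|v(t)-z^\circ\|\le M$. Consequently $\|h(v(t))-Tv(t)\|\le3M$.

Next, we show that $z_n$ follows the path. From $\|v(t)-v(s)\|\le(1-(1-a)t)\|v(t)-v(s)\|+3M(t-s)$, we get

$$\|v(t)-v(s)\|\le M'\,\frac{t-s}t,\qquad M'=\frac{3M}{1-a}.$$

Put $\delta_n=\|z_n-v(\alpha_n)\|$ and $c=\mu(1-a)$. We have $z_{n+1}=(1-\mu_n)z_n+\mu_nS_{\alpha_n}z_n$ and $\alpha_n-\alpha_{n+1}\le\alpha_n^3$. Therefore

$$\delta_{n+1}\le(1-c\alpha_n)\delta_n+M'\alpha_n^2,\qquad\delta_1\le M'.$$

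Let $m$ be the first index with $\alpha_m\le c/2$, and put $\Lambda=mM'/\alpha_m\ge2M'/c$. For $n\le m$ we have $\delta_n\le mM'\le\Lambda\alpha_n$. If $n\ge m$ and $\delta_n\le\Lambda\alpha_n$, then

$$\delta_{n+1}\le\Lambda\big(\alpha_n-\tfrac c2\alpha_n^2\big)\le\Lambda(\alpha_n-\alpha_n^3)\le\Lambda\alpha_{n+1}.$$

Thus $\delta_n\le\Lambda\alpha_n$ for all $n$.

By (13), Lemma 3 applies to the points $v(\alpha_{n_j})$. The Cauchy–Schwarz inequality and the bound $\sum_{j=0}^N\alpha_{n_j}\le3\sqrt N$ now give

$$\sum_{j=1}^N\|z_{n_j}-z_{n_{j-1}}\|\le\Big(\frac{76}{1-a}\Big)^{1/2}MN^{1-1/p}+6\Lambda\sqrt N.$$

This proves (11), because $p\ge2$. Any $N$ fluctuations of size $\rho$ involve at most $2N$ indices. Hence $N\rho\le KR(2N)^{1-1/p}$, and so $N\le(2KR/\rho)^p$.

Finally, we identify the limit. The fluctuation bound shows that $\{z_n\}$ is Cauchy. Its limit $v$ is also the limit of $v(\alpha_n)$, so $v=P_{\mathcal C}Tv$. For $u\in U$, Lemma 1 gives

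$$\|Tv-v\|^2+\|v-u\|^2\le\|Tv-u\|^2\le\|v-u\|^2.$$

Thus $v\in U$. Passing to the limit in (14), we obtain $v=P_Uh(v)$, that is, $v=z^*$. □

**Remark 1** The proof uses only that $h$ is an $a$-contraction and that $T$ is nonexpansive with nonempty fixed point set contained in $\mathcal C$. Taking $\mathcal C$ to be the whole space, we see that Theorem 1 also holds for Moudafi's iteration $z_{n+1}=\alpha_nh(z_n)+(1-\alpha_n)Tz_n$ with these weights, in any Hilbert space.

**Theorem 2** *Under the assumptions of Theorem 1, Algorithm 2 makes at most $(KR/\rho)^p$ resets, and*

$$E\le3\rho\,(KR/\rho)^p.$$

*For all large $n$, $w_{n+1}=Gw_n$ and $\|w_n-z^*\|\le\rho$. In particular, $\{w_n\}$ converges weakly to a point of $U$.*

*Proof* Let $n_0=1$, and let $n_1<\dots<n_N$ be the first $N$ reset indices. By (11),

$$N\rho\le\sum_{j=1}^N\|z_{n_j}-z_{n_{j-1}}\|\le KRN^{1-1/p}.$$

Hence $N\le(KR/\rho)^p$, and the sum is at most $\rho(KR/\rho)^p$.

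Only resets contribute to $E$. We always have $\|w_n-z_{k_n}\|\le2\rho$. The $j$th reset therefore costs at most $2\rho+\|z_{n_j}-z_{n_{j-1}}\|\le3\|z_{n_j}-z_{n_{j-1}}\|$, which proves the bound on $E$.

Let $k$ be the final value of $k_n$. Then $w_k=z_k$ and $\|z_k-z^*\|\le\rho$. If $n\ge k$ and $\|w_n-z^*\|\le\rho$, then $\|Gw_n-z^*\|\le\rho$ and $\|Gw_n-z_k\|\le2\rho$, so $w_{n+1}=Gw_n$. Induction and Lemma 1(d) finish the proof. □

For constant couplings, a different pair of sequences attains the exact cost.

**Theorem 3** *Let $a_f=a_g=0$, $\operatorname{dist}(z^\circ,U)\le R$ and $0<\rho<R$. Put $w_0=z_0=z^\circ$ and $\sigma_0=0$. Let $W_n$ be the set of $u\in\mathcal H$ satisfying the three affine inequalities*

$$\langle z^\circ-z_n,u-z_n\rangle\le0,\qquad\|Gz_n-u\|^2\le\|z_n-u\|^2,\qquad\|Gw_n-u\|^2+2\rho\sigma_n\le\|z^\circ-u\|^2,$$

*and set*

$$z_{n+1}=P_{W_n}z^\circ,\qquad w_{n+1}=P_{\bar B(z_{n+1},\rho)}Gw_n,\qquad\sigma_{n+1}=\sigma_n+\|w_{n+1}-Gw_n\|,$$

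*where $\bar B$ denotes a closed ball. Then $\{w_n\}$ converges weakly to a point of $U$, $\limsup\|w_n-z^*\|\le\rho$, and*

$$E\le\sum_n\|w_{n+1}-Gw_n\|\le\frac{R^2-\rho^2}{2\rho}.\tag{15}$$

*Proof* Fix $u\in U$ and put $\psi(w)=\|z^\circ-u\|^2-\|w-u\|^2$. First, we show by induction that

$$\langle z^\circ-z_n,u-z_n\rangle\le0,\qquad\psi(w_n)\ge2\rho\sigma_n,\qquad\rho^2+2\rho\sigma_n\le R^2.\tag{16}$$

This is clear for $n=0$. If (16) holds for $n$ and all $u\in U$, then $U\subset W_n$ by Lemma 1(b). Hence $z_{n+1}$ is defined, $\|z_{n+1}-z^\circ\|\le\operatorname{dist}(z^\circ,U)$, and the first inequality holds for $n+1$.

Put $r=\|Gw_n-z_{n+1}\|$. If $r\le\rho$, then $w_{n+1}=Gw_n$, and the other two inequalities persist. Suppose that $r>\rho$, and let $s=\rho/r$. Then $w_{n+1}=sGw_n+(1-s)z_{n+1}$ and $\sigma_{n+1}=\sigma_n+r-\rho$. Lemma 1(a) and $z_{n+1}\in W_n$ give

$$\psi(z_{n+1})\ge\|z^\circ-z_{n+1}\|^2\ge r^2+2\rho\sigma_n.$$

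Using $r^2-\rho^2\ge2\rho(r-\rho)$, we get $R^2\ge r^2+2\rho\sigma_n\ge\rho^2+2\rho\sigma_{n+1}$ and

$$\psi(w_{n+1})=s\psi(Gw_n)+(1-s)\psi(z_{n+1})+s(1-s)r^2\ge2\rho\sigma_n+r^2-\rho^2\ge2\rho\sigma_{n+1}.$$

This proves (16), and hence (15). Weak convergence follows from Lemma 1(d).

Next, we show that $z_n\to z^*=P_Uz^\circ$. Since $z_{n+1}\in W_n$,

$$\|z_{n+1}-z_n\|^2\le\|z_{n+1}-z^\circ\|^2-\|z_n-z^\circ\|^2,\qquad\|Gz_n-z_n\|\le2\|z_{n+1}-z_n\|.$$

Thus $\|Gz_n-z_n\|\to0$, and every weak cluster point of $\{z_n\}$ lies in $U$. The bound $\|z_n-z^\circ\|\le\|z^*-z^\circ\|$ forces weak, and then strong, convergence to $z^*$. Since $\|w_n-z_n\|\le\rho$, the proof is complete. □

We turn to lower bounds. The next lemma shows that Lemma 3 is sharp for linear contractions.

**Lemma 4** *Let $0<a<1$, $\beta=1-2/p$ and $N\ge2$. There are a Euclidean space $X$, a basis $d_1,\dots,d_N$ of unit vectors, and a linear mapping $B:X\to X$ with $\|B\|\le a$, such that the points $v_k=d_1+\dots+d_k$, with $v_0=0$, satisfy*

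$$\langle v_k-Bv_k,d_j\rangle=0\quad(j>k),\qquad\langle d_k,d_{k+1}\rangle=-\frac\beta2,\qquad\|v_N\|^2\le3N^{2/p}.\tag{17}$$

*Proof* Apply Lemma 2 with exponent $\beta$. Put $\phi(\omega)=(1-e^{i\omega})^\beta$ and $\theta=\beta\pi/2$. Then $\sin\theta=a$, $\operatorname{Re}\phi>0$ for $0<|\omega|\le\pi$, and $|\operatorname{Im}\phi|\le\tan\theta\operatorname{Re}\phi$.

The Fourier coefficients of $\operatorname{Re}\phi$ are $r_0=1$ and $r_m=-b_{|m|}/2$ for $m\ne0$. Those of $i\operatorname{Im}\phi$ are $\operatorname{sgn}(m)r_m$. The matrix $(r_{j-k})_{j,k\le N}$ is positive definite, so we may take it as the Gram matrix of a basis $d_1,\dots,d_N$. Define a skew-adjoint operator $S$ by

$$\langle Sd_k,d_j\rangle=\operatorname{sgn}(k-j)\,r_{k-j}.$$

For $x=\sum x_kd_k$, put $\hat x=\sum x_ke^{ik\omega}$. Then $\|x\|^2=\int\operatorname{Re}\phi\,|\hat x|^2$, and

$$|\langle Sx,y\rangle|\le\int|\operatorname{Im}\phi|\,|\hat x|\,|\hat y|\le\tan\theta\,\|x\|\|y\|.$$

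Set $B=\sin^2\theta\,I-\cos^2\theta\,S$. Since $\langle Sx,x\rangle=0$,

$$\|Bx\|^2=\sin^4\theta\,\|x\|^2+\cos^4\theta\,\|Sx\|^2\le a^2\|x\|^2.$$

Moreover, $I-B=\cos^2\theta\,(I+S)$, so $\langle(I-B)d_k,d_j\rangle=0$ for $k<j$. This gives the first relation in (17). The second is $r_1=-\beta/2$. Finally, $\|v_N\|^2=\sum_{m<N}t_m\le3N^{1-\beta}$ by (5). □

**Theorem 4** *Let $H$ be separable and infinite-dimensional, and let $R>0$ and $0<\delta<1$.*

(i) *Let $0<a<1$, $\beta=1-2/p$ and $0<\rho\le\beta R/80$. Suppose that a method satisfies $\limsup\|w_n-z^*\|\le\rho$ almost surely on every problem in $\mathcal P(R)$. Then on some problem in $\mathcal P(R)$, with probability at least $1-\delta$,*

$$E\ge\frac\rho2\Big(\frac{\beta R}{40\rho}\Big)^p$$

*and $\{w_n\}$ has at least $\frac12\big(\frac{\beta R}{40\rho}\big)^p$ fluctuations of size $\rho$.*

(ii) *Let $a_f=a_g=0$ and $0<\rho<R$. Suppose that, on every problem in $\mathcal P(R)$, the reports of a method almost surely converge weakly to a point of $U$ and satisfy $\limsup\operatorname{dist}(w_n,U)\le\rho$. Then on some problem in $\mathcal P(R)$, with probability at least $1-\delta$,*

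$$E\ge\frac{R^2-\rho^2}{2\rho}-\delta.$$

*Proof* We repeatedly shrink the solution set without changing the answers that the method has already received.

*Step 1: The problems.* For a family $\mathcal L$ of continuous affine functions on $H$, put

$$Q=\{(x,t)\in H\times\mathbb R:t\ge0,\ t\ge\ell(x)\ \ \forall\ell\in\mathcal L\},\qquad Z=\{x:(x,0)\in Q\}.$$

We only use families with $Z\ne\emptyset$. Fix a linear mapping $B$ on $H$ with $\|B\|\le a$. Set $A_1x=(\sqrt2\,x,0)$, $A_2x=(\sqrt2\,\kappa x,0)$, and

$$C=H,\qquad\tilde f_i(x)=\frac{L_i}{2\|A_i\|^2}\operatorname{dist}(A_ix,Q)^2,\qquad f=\kappa B,\qquad g=\kappa^{-1}B.\tag{18}$$

These data have the prescribed Lipschitz constants. The mapping $Jx=(x,x/\kappa)/\sqrt2$ is a linear isometry of $H$ into $\mathcal H$. Since $U_1=Z/\sqrt2$ and $U_2=Z/(\sqrt2\kappa)$, direct substitution gives

$$z^\circ=0,\qquad JZ\subset U,\qquad J^*U\subset Z,\qquad z^*=J\bar x,\ \text{ where }\bar x=P_ZB\bar x.\tag{19}$$

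Each question can be answered from one projection $P_Qq$, with $q=A_ix$, or with $q=0$ for a question about $P_C$. We therefore regard $q$ as the question and $P_Qq$ as the answer.

Let $d$ be a unit recession direction of $Z$. Every $\ell\in\mathcal L$ is nonincreasing along $d$, so $(d,0)$ is a recession direction of $Q$. Hence $\langle P_Qq-q,(d,0)\rangle\ge0$ for all $q$. Every element of $\mathcal K^i_n$ thus has nonnegative inner product with $d$, and

$$\langle J^*w_n-J^*w_m,d\rangle\ge-(E_n-E_m),\qquad m\le n.\tag{20}$$

*Step 2: Changing the problem during a run.* Fix $\eta\in(0,R)$ and a closed subspace $H_0$ of infinite dimension and codimension. Write $\bar w_n=P_{H_0}J^*w_n$. A *position* is a triple $(\mathcal L,n,\Omega)$ with the following properties.

- The family $\mathcal L$ consists of finitely many functions that depend only on $P_{H_0}x$, together with $n$ functions $\tau_j(2^{-j}\eta-\langle e_j,x\rangle)$, $1\le j\le n$. Here $\tau_j>0$ and the $e_j$ are orthonormal in $H_0^\perp$.
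- The set $\Omega$ is an event. For some constant $M$, the first $n$ answers $(x,t)$ for this problem satisfy $\|x\|\le M$ and $t\ge1/M$ on $\Omega$.

We then have $Z=D+Y$, where $D\subset H_0$ is a polyhedron, $Y\subset H_0^\perp$, and $\operatorname{dist}(0,Y)\le\eta$. We call $D$ the *base*. By (19), the problem belongs to $\mathcal P(R)$ whenever

$$\operatorname{dist}(0,D)^2\le R^2-\eta^2.\tag{21}$$

The initial position has $\mathcal L=\emptyset$, $n=0$, and the sure event.

We say that $(\mathcal L',n',\Omega')$ *extends* $(\mathcal L,n,\Omega)$ if $\mathcal L'\supset\mathcal L$, $n'\ge n$, $\Omega'\subset\Omega$, and on $\Omega'$ the first $n$ answers for $Q$ belong to $Q'$. A projection onto $Q$ that lies in $Q'\subset Q$ is also the projection onto $Q'$. By induction, the first $n$ questions, answers, reports and costs of the two runs coincide on $\Omega'$. In particular, extension is transitive. Its *loss* is the probability of $\Omega\setminus\Omega'$.

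We use three operations.

(a) *Cutting.* Given a continuous affine function $\ell$, adjoin $\tau\ell$ to $\mathcal L$. For small $\tau>0$, we have $\tau\ell\le1/M$ on the ball of radius $M$, so the first $n$ answers are unchanged on $\Omega$. Thus the base can be intersected, without loss, with any closed half-space of $H_0$ that meets it.

(b) *Advancing.* We can increase $n$ by one and keep the base, with arbitrarily small loss. Let $q$ be the $(n+1)$th question and $(x^0,t^0)$ its answer. Put $\eta'=2^{-n-1}\eta$. Orthonormal sequences converge weakly to zero. We can therefore choose a unit vector $e_{n+1}\in H_0^\perp$, orthogonal to $e_1,\dots,e_n$, for which the event $\langle e_{n+1},x^0\rangle\ge\eta'$ has arbitrarily small probability.

Let $Q_\tau$ result from adjoining $\tau(\eta'-\langle e_{n+1},\cdot\rangle)$. As $\tau\downarrow0$, these sets increase to a dense subset of $Q$. By Lemma 1(a),

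$$\|P_{Q_\tau}q-P_Qq\|^2\le\operatorname{dist}(q,Q_\tau)^2-\operatorname{dist}(q,Q)^2\to0.$$

So, for small $\tau$ and outside an event of small probability, $(x^\tau,t^\tau)=P_{Q_\tau}q$ satisfies $\langle e_{n+1},x^\tau\rangle<\eta'$, and hence $t^\tau>0$. As in (a), small $\tau$ preserves the first $n$ answers, and thus the question $q$, on $\Omega$. Enlarging $M$ and discarding another event of small probability gives the new position.

(c) *Passing to a limit and stopping.* Consider a chain of extensions $(\mathcal L_k,n_k,\Omega_k)$ with $n_k\to\infty$, whose bases have an intersection $D_\infty$ satisfying (21). The family $\bigcup\mathcal L_k$ defines a *limit problem* in $\mathcal P(R)$ with base $D_\infty$. On $\bigcap\Omega_k$, its first $n_k$ steps coincide with those for $\mathcal L_k$, because the corresponding answers lie in every set $Q$ of the chain.

Suppose that, in the limit problem, an inequality almost surely holds at time $n_k$ for all large $k$. We may then *stop* at a late member of the chain and restrict its event so that the inequality holds throughout it. If the losses along the chain have a small sum, the total loss is small.

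To *wait* means to apply (b) indefinitely and then use (c). Waiting keeps the base. Every operation below has arbitrarily small loss, and we choose the losses to sum to less than $\delta$.

*Step 3: Proof of* (i). Put

$$\nu=\Big(\frac{\beta R}{40\rho}\Big)^p\ge4,\qquad N=\lfloor\nu\rfloor,\qquad\sigma=\frac{R}{4N^{1/p}},\qquad\eta=\frac R2.$$

Then $\sigma\beta/2\ge5\rho$ and $N-1\ge\nu/2$. Embed the space $X$ of Lemma 4 in $H_0$, and extend $B$ by zero on $X^\perp$. For $0\le k<N$, let

$$D_k=\sigma v_k+\operatorname{span}\{d_{k+1},\dots,d_N\}+(H_0\cap X^\perp).$$

These polyhedra decrease. They all contain $\sigma v_N$, whose norm is at most $R/2$, so (21) holds. If $Z=D_k+Y$, the first relation in (17) shows that $\bar x=\sigma v_k+P_Y0$. On such a problem, $\limsup\|\bar w_n-\sigma v_k\|\le\rho$ almost surely.

For $k=0,\dots,N-1$ in turn, cut the base to $D_k$ and wait. Stop at a time $n_k$, later than the preceding one, with $\|\bar w_{n_k}-\sigma v_k\|\le2\rho$. The vector $d_{k+1}$ is a recession direction of $D_k$. For $k\ge1$, (17) and (20) therefore give

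$$E_{n_k}-E_{n_{k-1}}\ge-\langle\bar w_{n_k}-\bar w_{n_{k-1}},d_{k+1}\rangle\ge\frac{\sigma\beta}2-4\rho\ge\rho.$$

The same estimate shows that $\|w_{n_k}-w_{n_{k-1}}\|\ge\rho$. Later extensions preserve these inequalities. The problem and event of the last position thus have $N-1$ fluctuations and $E\ge(N-1)\rho$. This proves (i).

*Step 4: Proof of* (ii). Here $B=0$. We *mark* a position by a point $u\in D$ with $\|u\|^2\le R^2-\eta^2$ and a unit recession direction $c$ of $D$. Define the random variables

$$\chi=\langle\bar w_n-u,c\rangle,\qquad\Phi=\chi+E_n.$$

A unit vector $e\in H_0$ is *fresh* if it is orthogonal to the finitely many marks and normals used so far. Then $\pm e$ are recession directions of $D$. Let $0<\epsilon<1/2$. We describe three moves, with primes denoting the values after a move. All inequalities between random variables hold on the new event.

*A quarter turn.* For fresh $e$, there is an extension marked by $(u,e)$ and a number $\lambda\in[1-\epsilon,1]$ such that

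$$\Phi'\ge\Phi-\epsilon,\qquad\langle v-u,e\rangle\ge\lambda\langle v-u,c\rangle\quad\forall v\in D'.\tag{22}$$

To see this, restrict the event so that $|\chi|\le M_1$ for a constant $M_1\ge1$. Choose $m\ge2$ such that $\theta=\pi/(2m)$ and $\lambda=\cos^m\theta$ satisfy $(1-\lambda)M_1\le\epsilon/2$. Put

$$c_j=\cos(j\theta)c+\sin(j\theta)e,\qquad\dot c_j=-\sin(j\theta)c+\cos(j\theta)e.$$

Then $c_{j+1}=\cos\theta\,c_j+\sin\theta\,\dot c_j$. Let $n_0$ be the current time. For $j=0,\dots,m-1$, cut the base by $\langle v-u,\dot c_j\rangle\ge0$ and wait. In the limit problem, $\bar w_n$ almost surely converges weakly to a point of the base. We can therefore stop at a time $n_{j+1}>n_j$ with

$$\langle\bar w_{n_{j+1}}-u,\dot c_j\rangle\ge-\frac{\epsilon}{2m}.$$

For $l\le j\le m$ we have $\langle\dot c_l,c_j\rangle=\sin((j-l)\theta)\ge0$. Hence $c_j$ is a recession direction of the base after the cut by $\dot c_j$, and $c_m=e$ is one of the final base. With $\chi_j=\langle\bar w_{n_j}-u,c_j\rangle$, inequality (20) yields

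$$\chi_{j+1}\ge\cos\theta\,\chi_j-(E_{n_{j+1}}-E_{n_j})-\frac\epsilon{2m}.$$

Thus $\chi_m\ge\lambda\chi_0-(E_{n_m}-E_{n_0})-\epsilon/2$, which gives the first part of (22). The second part follows from $\langle v-u,c_{j+1}\rangle\ge\cos\theta\,\langle v-u,c_j\rangle$ for $v\in D'$.

*A descent.* There is a marked extension with the same $u$ such that

$$\Phi'\ge\Phi-\epsilon,\qquad\chi'\le\rho+\epsilon.\tag{23}$$

Indeed, perform infinitely many quarter turns with tolerances $2^{-k}\epsilon$, $k\ge1$. The successive marks $c^{(k)}$ are orthonormal, and $u\in D_\infty$. Suppose that $\langle v-u,c^{(k)}\rangle>0$ for some $v\in D_\infty$. Then (22) gives $\langle v-u,c^{(l)}\rangle\ge\frac12\langle v-u,c^{(k)}\rangle$ for all $l>k$, contrary to Bessel's inequality. Hence $\langle v-u,c^{(k)}\rangle\le0$ on $D_\infty$. At the time $n_k$ when the $k$th turn ends, the run on the limit problem therefore satisfies

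$$\langle\bar w_{n_k}-u,c^{(k)}\rangle\le\operatorname{dist}(\bar w_{n_k},D_\infty)\le\operatorname{dist}(w_{n_k},U).$$

The right side is almost surely at most $\rho+\epsilon$ for large $k$. Stopping as in (c) gives (23).

*A shift.* Suppose that $\chi\le\rho+\epsilon$ and $\|u\|^2+r^2\le R^2-\eta^2$, where $r>0$. Put $s=\sqrt{\rho^2+r^2}$. With arbitrarily small loss, choose a fresh $e$ such that $|\langle\bar w_n,e\rangle|\le\epsilon$. Replace the marks by $u'=u-re$ and $c'=(\rho c+re)/s$. Then $\|u'\|^2=\|u\|^2+r^2$, and

$$\Phi'-\Phi=\frac{r^2-(s-\rho)\chi+r\langle\bar w_n,e\rangle}{s}\ge s-\rho-2\epsilon.\tag{24}$$

Finally, we combine the moves. Take $\eta^2<R^2-\rho^2$, an integer $k\ge1$, and $r^2=(R^2-\eta^2-\rho^2)/k$. With small loss, mark the initial position by a unit vector $c$ with $|\langle\bar w_0,c\rangle|\le\epsilon$ and by $u=-\rho c$. Then $\Phi=\chi\in[\rho-\epsilon,\rho+\epsilon]$.

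Apply a shift followed by a descent, $k$ times. By (23) and (24), on the final event,

$$E\ge\Phi-\chi\ge k(s-\rho)-(3k+2)\epsilon=\frac{R^2-\eta^2-\rho^2}{s+\rho}-(3k+2)\epsilon.$$

As $k\to\infty$, we have $s\to\rho$. Choosing $\eta$ small, then $k$ large, and then $\epsilon$ small proves (ii). □

**Corollary 1** *Let $H$ be separable and infinite-dimensional. If $0<a<1$, $\beta=1-2/p$ and $0<\rho\le\beta R/80$, then*

$$\frac12\Big(\frac\beta{40}\Big)^p\le\frac{\mathcal E(R,\rho)}{R^p\rho^{1-p}}\le3K^p,$$

*where $K$ depends only on $a$. If $a_f=a_g=0$ and $0<\rho<R$, then*

$$\mathcal E(R,\rho)=\frac{R^2-\rho^2}{2\rho}.$$

*Proof* The upper bounds are Theorem 2, with $z_1=z^\circ$ and $\mu_n=1$, and Theorem 3. For the lower bounds, let $\delta\to0$ in Theorem 4. □

A method that converges strongly to $z^*$ on all of $\mathcal P(R)$ meets the accuracy hypothesis of Theorem 4(i) for every $\rho$. For $a>0$, the fluctuation bound of Theorem 1 therefore has the best possible order among all such methods.

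## 4 Application

Let $H_1,H_2$ be real Hilbert spaces, let $C\subset H_1$ and $Q\subset H_2$ be nonempty, closed and convex, and let $A_1,A_2:H_1\to H_2$ be nonzero bounded linear operators. The split feasibility problem of Censor and Elfving [18] asks for a point of

$$\Gamma_i=\{x\in C:A_ix\in Q\}.$$

As in [11], we assume that both sets are nonempty and seek $x^*=P_{\Gamma_1}f(y^*)$, $y^*=P_{\Gamma_2}g(x^*)$.

**Theorem 5** *Theorems 1–3 hold with $U_i=\Gamma_i$, $L_i=\|A_i\|^2$ and*

$$G_i=P_C\big(I-\lambda_iA_i^*(I-P_Q)A_i\big).$$

*If $H_1$ is separable and infinite-dimensional and $H_2=H_1\times\mathbb R$, then Theorem 4 and Corollary 1 hold for the class of these problems with $\operatorname{dist}(z^\circ,\Gamma_1\times\Gamma_2)\le R$. This remains true if the method knows $C,A_1,A_2$, may evaluate $P_Q$ at arbitrary points $q$, and has all the resulting vectors $A_i^*(P_Qq-q)$ added to $\mathcal K_n^i$.*

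*Proof* The function $\frac12\operatorname{dist}(A_ix,Q)^2$ is convex and has the $\|A_i\|^2$-Lipschitz gradient $A_i^*(I-P_Q)A_i$. Its set of minimizers over $C$ is $\Gamma_i$. This gives the first assertion.

The problems (18) are split feasibility problems in which $C,A_1,A_2$ are fixed and only $Q$ varies. The proof of Theorem 4 allows arbitrary questions $q$, and the derivation of (20) covers every vector $A_i^*(P_Qq-q)$. It therefore applies unchanged. □

## 5 Numerical examples

**Example 1** Table 1 lists the worst-case exponents of Corollary 1 for fixed $R$. The second row corresponds to $a_f=1/3$ and $a_g=1/4$, the Lipschitz constants of the couplings in [11, Example 1].

**Table 1** The cost of accuracy $\rho$

| $a=\sqrt{a_fa_g}$ | $p$ | Order of $\mathcal E$ |
|---|---|---|
| $0$ (constant couplings) | $2$ | $\rho^{-1}$ |
| $1/\sqrt{12}$ | $2.458\ldots$ | $\rho^{-1.458\ldots}$ |
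| $1/2$ | $3$ | $\rho^{-2}$ |
| $1/\sqrt2$ | $4$ | $\rho^{-3}$ |
| $\sqrt3/2$ | $6$ | $\rho^{-5}$ |

**Example 2** Take $a=1/2$ in Lemma 4. The point selected by the contraction makes $N$ jumps of length one as the solution set shrinks. By (5), its final distance from the origin satisfies

$$\|v_N\|^2=\prod_{l=1}^{N-1}\Big(1+\frac2{3l}\Big).$$

With the constant anchor $0$, condition (6) would force $\|v_N\|\ge\sqrt N$. Table 2 compares the two quantities.

**Table 2** Distance reached after $N$ unit jumps

| $N$ | $\lVert v_N\rVert$ for $a=1/2$ | $\sqrt N$ |
|---|---|---|
| 2 | 1.29 | 1.41 |
| 10 | 2.26 | 3.16 |
| 100 | 4.88 | 10.00 |
| 1000 | 10.52 | 31.62 |

## Conclusion

1. In separable infinite-dimensional spaces and for $0<a_fa_g<1$, steering the GPA to within $\rho$ of the pair (4) costs a total perturbation of order $R^p\rho^{1-p}$ as $\rho/R\to0$, where $p=\pi/\arccos\sqrt{a_fa_g}$.
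2. In the same setting, Algorithm 1 with the parameters of Theorem 1 has the optimal order of fluctuations among strongly convergent first-order methods.
3. For constant couplings and $\rho<R$, the cost for methods that converge weakly to a solution is exactly $(R^2-\rho^2)/(2\rho)$.
4. These results do not bound the number of iterations. We have not determined the exact constant for $a>0$, nor the sharp order when only one coupling is constant.
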